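# Recovering a Randomly Textured Band-Limited Scene Through Turbulent Warping and Moving Objects from Polynomially Many High-Precision Frames

Claude

*Autonomous unpublished manuscript*

**Abstract**—Turbulence displaces the point of the scene that each pixel sees. Registration needs neighboring displacements to agree, and deblurring the temporal mean amplifies errors exponentially in the squared resolution. We prove that polynomially many frames suffice without any spatial coherence. The scene is a bounded periodic image of bandwidth $N$ plus a Gaussian texture of the same bandwidth. Displacements share an unknown centered Gaussian law, may span a constant fraction of the field of view, and must exceed the pixel spacing by a logarithmic factor. Moving objects with smooth intensity distributions cover each pixel with a common unknown probability, which may be close to one. If the video has finite memory and polynomially small sensor error, a polynomial-time algorithm recovers the scene, the turbulence covariance and the occlusion probability. It also yields a nearly optimal single-pixel object detector. The algorithm reads the Taylor expansions of the scene at its critical points from the per-pixel histograms. For independent displacements, we show that the texture cannot be dropped and that a logarithmic bit depth is necessary. The exponents in the upper bound are large and have not been optimized.

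**Index Terms**—Turbulence Mitigation, Moving Object Detection, Sample Complexity, Blind Deconvolution, Berkson Errors, Critical Points.

## 1 INTRODUCTION

A pixel of a camera looking through turbulent air sees a different point of the scene in every frame, and from time to time it sees a passing object instead. Oreifej, Li and Shah [1] posed the problem of separating the background, the turbulence and the objects in such a video. They treat turbulence as a deformation without blur, model the position of each particle by a Gaussian, and compute a three-term matrix decomposition. Their theorem shows that the iterates are bounded and that their accumulation points are feasible. It leaves open whether the true scene can be recovered, and from how many frames.

The obstacle is easy to state. If the displacements have standard deviation $\sigma$, temporal averaging multiplies the Fourier coefficient at frequency $k$ by $e^{-\sigma^2|k|^2/2}$. Undoing this at frequency $N$ calls for a number of frames exponential in $(\sigma N)^2$. Registration avoids the loss only when each frame is coherent enough to be registered. We show that, for textured scenes, the loss can be avoided using only the distribution of intensities at each pixel.

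More precisely, let $\mathbb T=(\mathbb R/2\pi\mathbb Z)^2$, with area normalized to one, and write $e_k(y)=e^{ik\cdot y}$. Let $\mathcal P_N$ be the space of real trigonometric polynomials with frequencies $|k|_\infty\le N$. Fix a real orthonormal basis of this space, whose dimension is $D=(2N+1)^2$. The camera records frames $I_1,\dots,I_T$ on the regular $n\times n$ grid of $\mathbb T$. The model has three components.

1) **The Background.** The scene is
$$f=f_0+G,\qquad f_0\in\mathcal P_N,\quad \|f_0\|_\infty\le a. \tag{1}$$
The image $f_0$ is arbitrary and unknown. The texture $G\in\mathcal P_N$ has independent $\mathcal N(0,1/D)$ coefficients, so it has variance one at every point. It is drawn once and is the same in all frames.

2) **The Turbulence.** Given that pixel $x$ is not occluded in frame $t$, its ideal intensity is
$$I^\circ_t(x)=f(x+u_t(x)),\qquad u_t(x)\sim\mathcal N(0,\Sigma). \tag{2}$$
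The covariance is unknown and satisfies $\sigma^2\mathrm{Id}\preceq\Sigma\preceq\mathrm{Id}$, where $1/N\le\sigma\le1$.

3) **The Moving Objects.** Each pixel of each frame is occluded with the same unknown probability $\rho\le1-1/N$. Given occlusion, $I_t^\circ(x)$ has an unknown density $q_x$. This density is an arbitrary probability law convolved with $\mathcal N(0,N^{-2})$.

The laws in 2) and 3) are conditional on $f$. **The dependence among the pixels of a frame is arbitrary.** Any two ideal frames at least $W\ge1$ steps apart are independent given $f$. The recorded intensities satisfy $|I_t(x)-I_t^\circ(x)|\le\delta$, and these errors may be adversarial.

The paper has three results. First, when $\delta$ is polynomially small and $n\sigma$ exceeds a logarithmic threshold, we recover $f$, $\Sigma$ and $\rho$ in polynomial time from $W$ times polynomially many frames. Second, under the same conditions, we classify a pixel as object or background almost as well as the best single-pixel rule that knows the model. Third, when displacements are independent and $\sigma$ is fixed, we prove superpolynomial lower bounds for untextured scenes and for coarse or noisy sensors.

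Section 2 reviews earlier work, and Section 3 describes the method. Section 4 states the guarantees and Section 5 the lower bounds. Section 6 concludes, and the Appendix contains the proofs.

## 2 RELATED WORK

Most methods for turbulence mitigation register the frames, fuse them and deblur the result [2], [3], [4], [5]. Registration can also give super-resolution [6]. Lucky imaging waits for a nearly undistorted view, whose probability is exponentially small in strong turbulence [7]. Speckle methods use correlations within regions that share a distortion [8]. All of these need spatial structure to survive in individual frames. TurbuGAN [9] instead matches the distribution of the frames by adversarial learning. Fundamental limits have recently been studied for coherent imaging with phase errors [10], which is a different measurement model.

In statistics, (2) is regression with Berkson errors. Nonparametric estimators deconvolve the conditional mean, and for Gaussian errors their rates over smoothness classes are logarithmic [11], [12]. Schennach [13] proves identification and consistency for an unknown error law, using an instrumental variable. These are the closest results on our question. A gap between typical and worst-case signals is also known in multi-reference alignment [14], where each observation undergoes a single rigid shift. We know of no earlier polynomial bound for recovering a two-dimensional scene from large displacements with no spatial coherence.

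Several of our tools are classical. Local histograms were proposed as an image representation by Koenderink and van Doorn [15]. Van Hove [16] observed that critical points produce singularities in the distribution of the values of a function. We isolate them by the integration by parts used for nonstationary phase [17]. The identity that makes our problem linear underlies score matching [18] and the recovery of algebraic shapes from moments [19]. Our sampling lemma counts zeros in the manner of Bombieri's Schwarz lemma [20]. The abundance of local maxima follows from the barrier and concentration method of Nazarov and Sodin [21]. The first lower bound is a metric entropy argument in the spirit of [22].

## 3 PROPOSED APPROACH

A Gaussian blur retains low spatial frequencies. We use only a bounded number of them, but we apply them to many nonlinear functions of the intensity.

### 3.1 Level Moments

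Fix an integer $m\ge1$ and put $L=2m+2$. Choose a smooth $\Theta$ supported in $[-2,2]$ such that $\psi=\Theta^{(L+1)}$ equals $1$ on $[-1,1]$ and is nonnegative on $(-\infty,1]$. To construct it, start from a nonnegative bump equal to $1$ on $[-1,1]$, and cancel its moments of orders $0,\dots,L$ by a smooth correction supported in $(1,2)$. Put $\varphi=\Theta^{(L)}$.

For a scale $r>0$, a level $s$ and a weight $w$, define
$$\Psi_s(w)=\frac1{r^2}\int_{\mathbb T}w\,\psi\Big(\frac{f-s}{r^2}\Big),\qquad \Phi_s(w)=\frac1{r^2}\int_{\mathbb T}w\,\varphi\Big(\frac{f-s}{r^2}\Big). \tag{3}$$
From the video we compute
$$S_s(k)=\frac1{Tn^2r^2}\sum_{t,x}e_k(x)\,\psi\Big(\frac{I_t(x)-s}{r^2}\Big) \tag{4}$$
for $|k|_\infty\le2m$ and $s\in r^2\mathbb Z\cap[-5N,5N]$. The same formula with $\varphi$ defines $S'_s(k)$.

Let $p_k=e^{-k^\top\Sigma k/2}$. The statistic (4) is close to $(1-\rho)p_k\Psi_s(e_k)$. The objects contribute almost nothing, because $\psi$ has vanishing moments and $q_x$ is smooth. We call a level *active* if $S_s(0)\ge N^{-6}$.

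### 3.2 Calibrating the Turbulence

The vanishing moments also cancel the contribution of every regular level curve of $f$. At an active level, $\Psi_s$ therefore behaves like a point mass at a single critical point $z$, and
$$S_s(k)/S_s(0)\approx p_k\,e_k(z).$$
The modulus of this ratio measures the turbulence, and its phase locates $z$. Each such point acts as a guide star.

### 3.3 Linear Equations for the Scene

The integral of $\partial_i\big[w\,\varphi((f-s)/r^2)\big]$ is zero. Hence
$$\Psi_s(w\,\partial_if)+r^2\Phi_s(\partial_iw)=0,\qquad i=1,2. \tag{5}$$
Since $\Psi_s$ is localized, we may replace $\partial_if$ by a Taylor polynomial. Given an estimate $z_s$ of the critical point, put
$$Y(y)=\big(\sin(y_1-z_{s,1}),\ \sin(y_2-z_{s,2})\big).$$
For smooth $v$, let $\mathcal T_sv$ be the polynomial of degree at most $m$ in $Y$ whose derivatives at $z_s$ agree with those of $v$ through order $m$. For $|\gamma|\le m$, the weight $Y^\gamma\mathcal T_sv$ has frequencies $|k|_\infty\le2m$, so its level moments can be estimated.

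With estimates $\hat\Psi_s$ and $\hat\Phi_s$, we impose on an unknown $g\in\mathcal P_N$ the linear constraints
$$|g(z_s)-s|\le\sqrt r,\qquad \big|\hat\Psi_s(Y^\gamma\,\mathcal T_s\partial_ig)+r^2\hat\Phi_s(\partial_iY^\gamma)\big|\le r^{|\gamma|+m+1/2} \tag{6}$$
for $i=1,2$ and $|\gamma|\le m$.

**Algorithm 1: Scene Recovery from Per-Pixel Histograms**

*Input:* the frames and the parameters $N,m,r$.

1. At the finer scale $r_0=r^{2m+1}$, choose any active level $s$ and set $\hat p_k=|S_s(k)|/S_s(0)$.
2. At scale $r$, set $\hat\Psi_s(e_k)=S_s(k)/\hat p_k$ and $\hat\Phi_s(e_k)=S'_s(k)/\hat p_k$. Extend both linearly.
3. For each active level at scale $r$, set $z_s=(\arg S_s(1,0),\ \arg S_s(0,1))$.
4. By linear programming, find $g\in\mathcal P_N$ with coefficients in $[-5N,5N]$ that satisfies (6) at all these levels.

*Output:* $\hat f=g$.

## 4 PARAMETERS AND GUARANTEES

### 4.1 Determining the Parameters

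For a target accuracy $0<\varepsilon<1$, put $\Lambda=nN/\varepsilon$. The order $m$ is given by Lemma 4 and depends only on $a$. We take $r=\Lambda^{-C_1}$, where $C_1$ is large and also depends only on $a$. The cost is polynomial because $m$ does not grow with $N$.

### 4.2 Recovery and Detection

**Theorem 1:** *For every $a>0$ there is a constant $C$ with the following property. Assume the model of Section 1, with*
$$N\ge C,\qquad n\sigma\ge C\sqrt{\log\Lambda},\qquad \delta\le\Lambda^{-C},\qquad T\ge W\Lambda^{C}. \tag{7}$$
*There is an algorithm that receives only the frames, $a$, $N$ and $\varepsilon$, runs in time polynomial in $T$, and with probability at least $1-1/N$ returns estimates satisfying*
$$\|\hat f-f\|_\infty\le\varepsilon,\qquad\|\hat\Sigma-\Sigma\|\le\varepsilon,\qquad|\hat\rho-\rho|\le\varepsilon.$$

The pixel grid need not resolve the scene. For fixed $\sigma$ and $\varepsilon$, a camera with $O(\log N)$ pixels in total satisfies (7), although the scene has about $4N^2$ degrees of freedom.

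Let $b_x$ be $1-\rho$ times the density of $f(x+u)$, where $u\sim\mathcal N(0,\Sigma)$, and let $o_x=\rho q_x$. The best rule for deciding from $I^\circ(x)$ whether $x$ is occluded has error probability $\int\min(b_x,o_x)$.

**Theorem 2:** *Under the assumptions of Theorem 1, with a larger $C$, one can also compute in polynomial time a rule for each pixel that decides occlusion from its recorded intensity. With probability at least $1-1/N$, every one of these rules has error probability at most $\int\min(b_x,o_x)+\varepsilon$ on a new independent frame.*

## 5 LOWER BOUNDS

We now examine the assumptions on the sensor and the texture.

**Theorem 3:** *Let $\rho=0$ and $\Sigma=\sigma^2\mathrm{Id}$ be known, with $1/N\le\sigma\le1$. Let the displacements be independent over pixels and frames. There are constants $c,C>0$, depending only on $a$, such that the following hold.*

*(i) Let $f$ follow (1), with $N\ge C$, and let $Q\ge1$. Suppose the camera either quantizes each ideal intensity to one of $Q$ symbols by a fixed rule, or adds independent Gaussian noise of standard deviation $1/Q$. If*
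$$Q\log^4(QTnN)\le c(\sigma N)^2,$$
*then every estimator has $\|\hat f-f\|_2>1/2$ with probability at least $1/2$.*

*(ii) Even with exact intensities, the laws of the videos of $\cos Ny_1$ and $\cos Ny_2$ are within total variation distance $CTn^2e^{-\sigma^2N^2/2}$.*

Fix $\sigma$ and $\varepsilon$, and let $n$ be at most polynomial in $N$ and satisfy (7). By Theorem 1, $O(\log N)$ bits per pixel allow recovery from polynomially many frames. By (i), with $(2-\eta)\log_2N$ bits and fixed $0<\eta<2$, every method needs $\exp(\Omega(N^{\eta/4}))$ frames. Thus the bit depth required for polynomial recovery in this model has order exactly $\log N$.

## 6 CONCLUSION AND FUTURE WORK

For a textured band-limited scene and a precise sensor, the per-pixel histograms retain the detail that the temporal mean suppresses exponentially. This detail can be extracted in polynomial time, without knowing the turbulence covariance and in the presence of frequent occlusion.

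The result establishes polynomial complexity, but the exponent is too large for the algorithm to be practical. The model excludes turbulent blur, as does [1]. It also requires the displacement law and the occlusion probability to be the same at every pixel. Removing these restrictions is open. So is the question of how much spatial coherence permits polynomial recovery at a fixed noise level, since Theorem 3 concerns independent displacements only.

## 7 APPENDIX

Constants $c,C$ depend only on $a$, and $N$ is large. We write $A\lesssim B$, or $A=O^*(B)$, if $|A|\le N^CB$. These exponents do not depend on $r$. We choose $C_1$ last, so that each of the finitely many factors $N^C$ that occur is at most $r^{-1/4}$. We use Bernstein's inequality for trigonometric polynomials without further comment.

### 7.1 Proof of Theorem 1

The proof rests on four lemmas.

**Lemma 1:** *With probability at least $1-1/(2N)$, the scene has the following properties.*

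- *(R1) $\|f\|_\infty\le4N$.*
- *(R2) At every critical point, $\|(\nabla^2f)^{-1}\|\lesssim1$. The values at distinct critical points differ by $\gtrsim1$. For every $y$, $|\nabla f(y)|\gtrsim\operatorname{dist}(y,\{\nabla f=0\})$.*
- *(R3) Put $R=\log N$. Within $\ell_\infty$ distance $R/N$ of every point there are at least $c_0R^2$ local maxima at mutual distances at least $1/N$. Here $c_0>0$ depends only on $a$.*

From now on $f$ is a fixed scene with these properties. Lemmas 2 and 3 apply at both scales $r$ and $r_0$.

**Lemma 2:** *Given $s$, let $z$ be a critical point whose value is nearest to $s$, and put $d(y)=\operatorname{dist}(y,z)$.*

*(a) If $0\le j\le L$ and $|\partial^\beta w|\lesssim(d+r)^{j-|\beta|}$ for $|\beta|\le L$, then $\Psi_s(w)\lesssim r^j$.*

*(b) If $|f(z)-s|>r$, then $\Psi_s(1)\lesssim r^{L-1}$.*

*(c) Suppose $z$ is a local maximum and $|f(z)-s|\le r^2/2$. If $w\ge0$ and its derivatives through order $L$ are $\lesssim1$, then*
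$$\Psi_s(w)\ge r^{-2}\int_{d\le r/N^2}w\;-\;O^*(r^{2L-2}).$$

**Lemma 3:** *Under (7), with probability at least $1-\Lambda^{-2}$, all the statistics satisfy*
$$S_s(k)=(1-\rho)p_k\Psi_s(e_k)+O^*(r^{2L}),\qquad S'_s(k)=(1-\rho)p_k\Phi_s(e_k)+O^*(r^{2L}).$$

**Lemma 4:** *There is an integer $m$, depending only on $c_0$, with the following property. Let $r\le1/N$ and $H\in\mathcal P_N$. If $|H|\le r^m$ on the complex bidisc of radius $r$ about every local maximum of $f$, then $\|H\|_\infty\le r$.*

We work on the event of Lemma 3.

*Step 1: active levels.* Let $z$ be a local maximum and $s$ the grid level nearest to $f(z)$. Lemma 2(c) gives $\Psi_s(1)\ge N^{-4}/20$. Since $1-\rho\ge1/N$, this level is active.

Conversely, let $s$ be any active level, with $z$ as in Lemma 2. Then $(1-\rho)\Psi_s(1)\ge N^{-6}/2$, so $|f(z)-s|\le r$ by Lemma 2(b). Lemma 2(a), applied to $w=e_k-e_k(z)$ with $j=1$, gives
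$$S_s(k)/S_s(0)=p_ke_k(z)+O^*(r). \tag{8}$$
For $|k|_\infty\le2m$ we have $p_k\ge e^{-4m^2}$. Therefore
$$\operatorname{dist}(z_s,z)\lesssim r,\qquad f(z_s)-s\lesssim r. \tag{9}$$

*Step 2: calibration.* At scale $r_0$, equation (8) gives $\hat p_k-p_k\lesssim r^{2m+1}$. At scale $r$ we have $\Psi_s(e_k)\lesssim1$ by Lemma 2(a), and $|r^2\Phi_s(e_k)|\le C$ by (3). Hence, for every $w\in\mathcal P_{2m}$ with coefficients $\lesssim1$,
$$\hat\Psi_s(w)-(1-\rho)\Psi_s(w)\lesssim r^{2m+1},\qquad r^2\hat\Phi_s(w)-(1-\rho)r^2\Phi_s(w)\lesssim r^{2m+1}. \tag{10}$$

*Step 3: the true scene is feasible.* Its coefficients are at most $4N$ in absolute value, and (9) gives the first constraint in (6). The weight
$$w=Y^\gamma(\partial_if-\mathcal T_s\partial_if)$$
vanishes at $z_s$ to order $j=|\gamma|+m+1\le L$, and its derivatives through order $L$ are $\lesssim1$. By Taylor's theorem and (9), it satisfies the hypothesis of Lemma 2(a). Combining that lemma with (5) and (10), the left side of the second constraint is $\lesssim r^{|\gamma|+m+1}$. Thus $f$ satisfies (6) with room to spare.

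*Step 4: a feasible point is accurate near every maximum.* Let $g$ be feasible and put $h=g-f$. Let $z$ be a local maximum and $s$ its nearest level, which is active. Write
$$P=\mathcal T_s\partial_ih=\sum_{|\gamma|\le m}\alpha_\gamma\,(Y/r)^\gamma .$$
Subtract the constraints for $g$ and $f$, and use (10) and $1-\rho\ge1/N$. This gives $\Psi_s((Y/r)^\gamma P)\lesssim r^{m+1/2}$ for each $\gamma$, and so
$$\Psi_s(P^2)\lesssim|\alpha|\,r^{m+1/2}. \tag{11}$$

By (9), the map $Y/r$ sends the disc $\{d\le r/N^2\}$ onto a set containing a disc of radius $1/(2N^2)$ at distance $\lesssim1$ from the origin. Its Jacobian is comparable to $r^{-2}$. Equivalence of norms on polynomials of degree $m$, after translating and rescaling, gives
$$r^{-2}\int_{d\le r/N^2}P^2\gtrsim|\alpha|^2.$$
If $\alpha\ne0$, apply Lemma 2(c) to $w=r^{2m}P^2/|\alpha|^2$. The resulting error in $\Psi_s(P^2)$ is $O^*(r^{2m+2}|\alpha|^2)$, which is negligible. Hence $\Psi_s(P^2)\gtrsim|\alpha|^2$, and (11) yields $|\alpha|\lesssim r^{m+1/2}$.

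On the complex bidisc of radius $r$ about $z$ we have $|Y|\lesssim r$, and Taylor's theorem gives $\partial_ih-P\lesssim r^{m+1}$. Therefore $|\partial_ih|\le r^m$ there.

*Step 5: conclusion.* Lemma 4 gives $\|\partial_ih\|_\infty\le r$ for $i=1,2$. Since $|h(z_s)|\le2\sqrt r$, we obtain
$$\|h\|_\infty\le2\sqrt r+2\pi r\le\varepsilon.$$

The numbers $-2\log\hat p_k$ for $k=(1,0),(0,1),(1,1)$ determine $\Sigma$ to within $O^*(r^{2m+1})$.

To estimate $\rho$, run the algorithm again with target accuracy $r^5$, which only increases $C$. Substituting the refined scene into (3) and integrating numerically gives $\Psi_s(1)$ to within $O(r)$. At an active level, $S_s(0)$ divided by this value equals $1-\rho+O^*(r)$.

The linear program has $D$ variables and $O(N/r^2)$ constraints. Because of the slack in Step 3, all quantities may be rounded to $O(\log\Lambda)$ bits. The running time is therefore polynomial. The total failure probability is at most $1/(2N)+2\Lambda^{-2}\le1/N$. ∎

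### 7.2 Proofs of the Lemmas

**Proof of Lemma 1:** Write the coefficients of $G$ as $\xi/\sqrt D$, with $\xi$ standard Gaussian. The squares of the basis functions sum to $D$, so $\|G\|_\infty\le|\xi|$. Thus (R1) fails with probability at most $e^{-cN^2}$. On (R1), all derivatives of $f$ of bounded order are $\lesssim1$.

(i) *Nondegeneracy.* At a fixed point, $(\nabla f,\nabla^2f)\in\mathbb R^5$ is Gaussian with density $\lesssim1$, because polynomials in $\mathcal P_2$ realize all such data.

Suppose that (R1) holds and that, at some point, both $|\nabla f|$ and the least singular value of $\nabla^2f$ are at most $\eta$. At the nearest point of an $\eta$-net, $|\nabla f|\lesssim\eta$ and $\det\nabla^2f\lesssim\eta$. For fixed diagonal entries, the second condition confines the off-diagonal entry to a set of length $\lesssim\sqrt\eta$. The event therefore has probability $\lesssim\eta^{5/2}$ at each of the $O(\eta^{-2})$ net points. For a suitable $\eta=N^{-C}$, the total probability is at most $N^{-2}$.

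Outside this event, the inverse function theorem applies to $\nabla f$ on a ball of radius $\gtrsim1$ about each point where $|\nabla f|\le\eta$. It shows that critical points are at distances $\gtrsim1$ from each other. It also shows that a point with $|\nabla f|\le N^{-C'}$ lies within $2|\nabla f|/\eta$ of a critical point. This gives the first and third statements of (R2).

(ii) *Separation of values.* If $\operatorname{dist}(y,y')\gtrsim1$, any bounded values and gradients at $y,y'$ are interpolated by an element of $\mathcal P_2$ with coefficients $\lesssim1$. Indeed, multiply
$$2-\cos(x_1-y_1')-\cos(x_2-y_2')$$
by a combination of $1$, $\sin(x_1-y_1)$ and $\sin(x_2-y_2)$, and add the analogous term with $y$ and $y'$ exchanged. Consequently $(\nabla f(y),\nabla f(y'),f(y)-f(y'))$ has density $\lesssim1$ in $\mathbb R^5$.

A $\kappa$-net of such pairs has $O(\kappa^{-4})$ elements. At each of them, this vector is $O^*(\kappa)$ with probability $\lesssim\kappa^5$. Outside the events already excluded, two critical values are thus within $\kappa$ with probability $\lesssim\kappa$. A suitable $\kappa=N^{-C}$ makes this at most $N^{-2}$.

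(iii) *Many maxima.* Put $\theta=2\pi/(2N+1)$, and let $B$ be a square with center $x_B$ and half-side $\theta$. The covariance of $G$ is a product of Dirichlet kernels, each of which vanishes at $\pm\theta$. Hence $G(x_B)$ is independent of the restriction of $G$ to $\partial B$.

The Sobolev inequality
$$\sup_B|v|^2\le C\theta^{-2}\sum_{|\beta|\le2}\theta^{2|\beta|}\int_B|\partial^\beta v|^2$$
has two consequences. First, $\mathbb E\sup_BG^2\le C$. Second, $\sum_B\sup_B|v|^2\le CN^2\|v\|_2^2$ for disjoint squares and $v\in\mathcal P_N$.

By the first consequence and independence, the variable $X_B=f(x_B)-\max_{\partial B}f$ is at least $1$ with probability at least $c$. If $X_B>0$, then $B$ contains a local maximum.

Fix $x$, and take the squares centered at $x+3\theta j$, where $j\in\mathbb Z^2$ and $|j|_\infty\le R/20$. They are separated by at least $1/N$. Let
$$Z=\sum_B\min\{1,\max\{X_B,0\}\}.$$
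Then $\mathbb EZ\ge cR^2$. By the second consequence and the Cauchy–Schwarz inequality, $Z$ is a $CR$-Lipschitz function of $\xi$. Gaussian concentration gives $\mathbb P(Z<\mathbb EZ/2)\le e^{-c'R^2}$. A union bound over a $1/N$-net of points $x$ proves (R3). ∎

**Proof of Lemma 2:** Let $U=\{|f-s|<3r^2\}$. Every critical value other than $f(z)$ is at distance $\gtrsim1$ from $s$. Hence every critical point other than $z$ is at distance $\gtrsim1$ from $U$. By (R2), $|\nabla f|\gtrsim d$ on $U$. The vector field $V=\nabla f/|\nabla f|^2$ therefore satisfies $|\partial^\beta V|\lesssim d^{-1-|\beta|}$ on $U\setminus\{z\}$.

Suppose $w$ vanishes where $d<\varrho$, and $|\partial^\beta w|\lesssim d^{j-|\beta|}$ for $|\beta|\le L$. Integration by parts gives
$$\int w\,\Theta^{(l+1)}\Big(\frac{f-s}{r^2}\Big)=-r^2\int\operatorname{div}(wV)\,\Theta^{(l)}\Big(\frac{f-s}{r^2}\Big).$$
There is no boundary term, because the integrands have compact support in $U\setminus\{z\}$. Each application lowers the power of $d$ by two. After $L$ applications, since $2L-j>2$,
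$$\Psi_s(w)\lesssim r^{2L-2}\int_{d\ge\varrho}d^{\,j-2L}\lesssim r^{2L-2}\varrho^{\,j+2-2L}. \tag{12}$$

For (a), split $w$ by a smooth cutoff between the radii $r$ and $2r$. The inner part contributes $\lesssim r^j$ by its size and area. The outer part contributes $\lesssim r^j$ by (12).

For (b), we have $|f-f(z)|\ge r/2$ on the support of the integrand, while $f-f(z)\lesssim d^2$. Thus $d\ge2\varrho$ there, with $\varrho=N^{-C}\sqrt r$. Replace the weight $1$ by a cutoff between $\varrho$ and $2\varrho$, and use (12) with $j=0$.

For (c), property (R2) gives a radius $\varrho=N^{-C}$ such that $f\le f(z)$ where $d\le2\varrho$. On this disc $(f-s)/r^2\le1$, so $\psi\ge0$. Where $d\le r/N^2$, property (R1) gives $f\ge f(z)-r^2/2$, so $\psi=1$. Split $w$ by a cutoff between $\varrho$ and $2\varrho$. The inner part is at least the stated integral, and the outer part is $\lesssim r^{2L-2}$ by (12). ∎

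**Proof of Lemma 3:** We treat $\psi$; the proof for $\varphi$ is identical. Replacing recorded intensities by ideal ones changes (4) by at most $C\delta r^{-4}$.

Let $v=r^{-2}\psi((f-s)/r^2)$, with Fourier coefficients $\hat v(l)$. The unoccluded samples contribute
$$(1-\rho)\sum_{l\equiv-k\ (\mathrm{mod}\ n)}p_l\,\hat v(l)$$
to the expectation. The term $l=-k$ is $(1-\rho)p_k\Psi_s(e_k)$. Condition (7) implies $n\ge6m$, so the other terms total at most $Cr^{-2}e^{-\sigma^2n^2/8}$.

The occluded samples contribute an average of the integrals $r^{-2}\int\psi((\tau-s)/r^2)\,q_x(\tau)\,d\tau$, with weights of modulus at most one. Since $\|q_x^{(L)}\|_\infty\le CN^{L+1}$, integrating by parts $L$ times bounds each by $O^*(r^{2L})$.

Each frame contributes a variable of size at most $Cr^{-2}$ to the average over $t$, whatever the dependence among its pixels. The variance of that average is at most $CWr^{-4}/T$. There are $O(N/r^2)$ statistics. For a large enough exponent in (7), Chebyshev's inequality and a union bound finish the proof at both scales. ∎

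**Proof of Lemma 4:** In this proof $C$ is absolute. Let $\Omega=\{\zeta\in\mathbb C:|\operatorname{Re}\zeta|\le2R,\ |\operatorname{Im}\zeta|\le3\}$. Integrals over $\Omega$ are with respect to area.

(i) *One variable.* Let $E$ be entire, with $|E(\zeta)|\le e^{|\operatorname{Im}\zeta|}$ and $|E(0)|=e^{-b}$. We claim that
$$\#\{\text{zeros of }E\text{ in }\Omega\}\le C(R+b),\qquad\int_\Omega\big(|\operatorname{Im}\zeta|-\log|E|\big)\le CR(R+b). \tag{13}$$
Jensen's formula on the disc of radius $8R$ bounds the number of zeros in the disc of radius $4R$ by $C(R+b)$.

On the latter disc, write $E$ as a finite Blaschke product times a zero-free function $E_1$. The function $4R-\log|E_1|$ is nonnegative and harmonic, and it is at most $4R+b$ at the origin. By Harnack's inequality it is at most $7(4R+b)$ on $\Omega\subset\{|\zeta|\le3R\}$. The Blaschke factor of a zero $\zeta_0$ has modulus at least $|\zeta-\zeta_0|/(8R)$, so its negative logarithm has integral at most $CR$ over $\Omega$. This proves (13).

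(ii) *Two variables.* Suppose $\|H\|_\infty>r$. Let $|H|$ attain its maximum on $\mathbb T$ at $x_0$, and put $F(\zeta)=H(x_0+\zeta/N)/\|H\|_\infty$. Then $|F(0)|=1$, and the standard growth bound for trigonometric polynomials gives
$$\omega(\zeta):=|\operatorname{Im}\zeta_1|+|\operatorname{Im}\zeta_2|-\log|F(\zeta)|\ge0 .$$
Applying (13) to $F(0,\cdot)$ gives $\int_\Omega\omega(0,\cdot)\le CR^2$. Next apply (13) to $e^{-|\operatorname{Im}\zeta_2|}F(\cdot,\zeta_2)$, for which $b=\omega(0,\zeta_2)$, and integrate over $\zeta_2\in\Omega$. If $n_1(\zeta_2)$ counts the zeros of $F(\cdot,\zeta_2)$ in $\Omega$, we obtain
$$\int_\Omega n_1\le CR^2,\qquad\int_{\Omega\times\Omega}\omega\le CR^3. \tag{14}$$
The first bound also holds with the variables exchanged.

(iii) *Counting.* By (R3), there are at least $c_0R^2$ points $z\in[-R,R]^2$, at mutual distances at least $1$, such that $|F|\le r^{m-1}$ on the bidisc of radius $r$ about $z$.

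Let $M_z(\varrho_1,\varrho_2)$ be the mean of $\log|F|$ over the torus $|\zeta_i-z_i|=\varrho_i$. Since $\log|F|$ is plurisubharmonic, $M_z$ is nondecreasing in each radius and convex in $(\log\varrho_1,\log\varrho_2)$.

For $1\le\varrho\le2$, let $\nu_{z,1}(\varrho)$ be the mean, over $|\zeta_2-z_2|=\varrho$, of the number of zeros of $F(\cdot,\zeta_2)$ within distance $3$ of $z_1$. Define $\nu_{z,2}$ symmetrically. By Jensen's formula, these numbers bound the two components of any subgradient of $M_z$ at $(\varrho,\varrho)$ in logarithmic coordinates. Convexity and monotonicity give
$$(m-1)\log\frac1r\le-M_z(r,r)\le-M_z(1,1)+\big(\nu_{z,1}(\varrho)+\nu_{z,2}(\varrho)\big)\log\frac2r .$$
Moreover, $-M_z(1,1)$ is at most the volume average of $\omega$ over the unit bidisc about $z$.

Average over $\varrho\in[1,2]$ and sum over $z$. The bidiscs of radius $3$ lie in $\Omega\times\Omega$ and have bounded overlap. Hence (14) gives
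$$c_0R^2(m-1)\log\frac1r\le CR^3+CR^2\log\frac2r .$$
Since $\log(1/r)\ge R$, it follows that $m\le1+C/c_0$. Any larger $m$ gives a contradiction. ∎

### 7.3 Proof of Theorem 2

We first show that, for $0<h<1$,
$$\|b_x(\cdot+h)-b_x\|_1+\|o_x(\cdot+h)-o_x\|_1\lesssim\sqrt h. \tag{15}$$
For $o_x$ this follows from $\|q_x'\|_1\le N$.

For $b_x$, take a continuous $v$ with $|v|\le1$, and put $\bar v(s)=h^{-1}\int_s^{s+h}v$. Then $|\bar v|\le1$ and $v(s+h)-v(s)=h\bar v'(s)$. The density $\pi_x$ of $x+u$ has $C^1$ norm $\lesssim1$, since $\sigma\ge1/N$. Split the integral $\int\pi_x\,[v(f+h)-v(f)]$ by a cutoff between $|\nabla f|=\varrho$ and $|\nabla f|=2\varrho$.

By (R1) and (R2), the set $\{|\nabla f|\le2\varrho\}$ has area $\lesssim\varrho^2$. On the remaining part, one integration by parts with $\nabla f/|\nabla f|^2$ gives a bound $\lesssim h\varrho^{-2}$. Taking $\varrho=h^{1/4}$ proves (15). Integrating the differences in (15) over a half-line also shows that every interval of length $h$ has mass $\lesssim\sqrt h$ under both densities.

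Divide $[-5N,5N]$ into $O(N/r)$ bins of width comparable to $r$, and apply Theorem 1 with accuracy $r^4$. By the bound on intervals, numerical integration with $\hat f,\hat\Sigma,\hat\rho$ gives the $b_x$-mass of each bin to within $O^*(r^2)$. Empirical frequencies give the $(b_x+o_x)$-masses to the same accuracy. For large $C$, Chebyshev's inequality makes this hold for all pixels and bins, except with probability $\Lambda^{-2}$.

Declare an object outside $[-5N,5N]$, and in each bin whose estimated $o_x$-mass exceeds its estimated $b_x$-mass. By (15), restricting to rules that are constant on bins costs $O^*(\sqrt r)$ in error probability. The estimation errors cost $O^*(r)$. The sensor error moves the new sample to another bin with probability $O^*(\sqrt\delta/r)$. The total is at most $\varepsilon$. ∎

### 7.4 Proof of Theorem 3

(i) Put $\ell=\log(QTnN)$ and $\kappa=c'/(Tn^2)$, with $c'$ small. A net argument and the Gaussian tail bound give $\|f\|_\infty\le\log N$ with probability at least $9/10$. We consider scenes with this property.

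Let $\mu_v$ be the law of the camera output for an ideal intensity $v$. There are $Q'\le CQ\ell^2$ signed measures $\lambda_j$ of norm at most one, and coefficients $|c_j(v)|\le1$, such that
$$\Big\|\mu_v-\sum_jc_j(v)\lambda_j\Big\|\le\kappa\qquad\text{for }|v|\le\log N.$$
For a quantizer, use the point masses at its symbols. For Gaussian noise, write $v=v_0+\Delta/Q$, with $v_0\in\mathbb Z/Q$ and $|\Delta|\le1/2$. Expand $d\mu_v/d\mu_{v_0}$ in orthonormal Hermite polynomials. The coefficient of degree $l$ is $\Delta^l/\sqrt{l!}$, so $O(\ell)$ terms suffice for each of the $O(Q\ell)$ values of $v_0$.

Up to an error $\kappa$, the law observed at pixel $x$ is therefore
$$\sum_j\Big(\sum_kp_k\,\widehat{c_j\circ f}(k)\,e_k(x)\Big)\lambda_j .$$
Discard the frequencies $|k|>C\sqrt\ell/\sigma$, and round the remaining Fourier coefficients to precision $e^{-C\ell}$. This changes the measure by at most $\kappa$.

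The rounded coefficients divide the scenes into at most $\exp(CQ\ell^4/\sigma^2)$ classes. By independence, the laws of the videos of two scenes in one class are within total variation distance $C\kappa Tn^2\le1/10$. Replace the law of the video by that of a fixed representative of the class.

For a video drawn independently of $f$, Anderson's inequality shows that any estimator satisfies
$$\mathbb P(\|\hat f-f\|_2\le1/2)\le\mathbb P(\chi^2_D\le D/4)\le e^{-0.3D}.$$
Summing over the classes, the probability of success is at most
$$\tfrac1{10}+\tfrac1{10}+\exp\big(CQ\ell^4/\sigma^2-0.3D\big).$$
This is less than $1/2$ when $c$ is small.

(ii) For $i=1,2$, the angle $N(x_i+u_i)$ modulo $2\pi$ is within total variation distance
$$\sum_{l\ge1}e^{-l^2\sigma^2N^2/2}\le Ce^{-\sigma^2N^2/2}$$
of the uniform law. For either scene, each sample is therefore this close to the cosine of a uniform angle. Summing over the $Tn^2$ independent samples proves the claim. ∎
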